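\documentclass{article}
\usepackage[top=25mm,bottom=35mm,left=30mm,right=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ee}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pers}{\operatorname{pers}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{One persistence diagram determines the structure\\ of a noisy material}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams are widely used as descriptors of atomic configurations, although different configurations can have the same diagram. This paper proves that arbitrarily small Gaussian noise removes this loss of information at the level of statistics. Take any stationary ergodic point process in $\R^d$, $d\ge3$, with an exponential moment, such as a crystal, a quasicrystal or a model of a glass, and displace its points by independent Gaussian vectors. Then the $1$-dimensional diagram of a single sample of volume $N$ determines, as $N\to\infty$, the law of the unperturbed process up to an orthogonal transformation. It suffices to know the diagram within bottleneck distance $N^{-1-\ee}$. For Gibbs states of repulsive finite-range pair potentials, no noise is needed. The proof gives a vectorization of diagrams whose limit jumps exactly where the structure does. For finite point sets observed with noise, we show that the persistence weighted Gaussian kernel separates all distributions of shapes.
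\end{abstract}

\section{Introduction}

Topological data analysis (TDA) describes a finite set $X\subset\R^d$ through the union $X_r$ of the balls of radius $r$ around its points. The $1$-dimensional \emph{persistence diagram} $D_1(X)$ lists the radii at which the rings of $X_r$ appear and disappear. In materials science, where $X$ is a set of atoms, it has become a common descriptor of amorphous structure \cite{HNHEMN16}.

Kusano, Fukumizu and Hiraoka \cite{KFH16} turned this descriptor into a statistical method with three steps:
\[
\text{data}\ \longrightarrow\ \text{diagram}\ \longrightarrow\ \text{vector}\ \longrightarrow\ \text{inference}.
\]
Their \emph{persistence weighted Gaussian kernel} (PWGK) makes the second step injective and the resulting vector stable. In their main application, one large diagram $D_1$ of ${\rm SiO_2}$ is computed at each temperature, and the glass transition is estimated as a change point of the vectors. This use of diagrams rests on an assumption about the \emph{first} step, namely that a change of structure shows up in the diagram. Without further hypotheses the assumption is false: Section \ref{subsec:synth} gives two different crystals whose diagrams have exactly the same distribution in arbitrarily large windows. What one large diagram says about a material is therefore a basic question for the method.

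Our answer is that, in the presence of Gaussian noise of any size, it says everything. Let $d\ge3$. The results are as follows.
(i) One diagram of a large noisy sample asymptotically determines the law of the underlying point process up to an orthogonal transformation (Theorem \ref{thm:noise}). We assume only stationarity, ergodicity and an exponential moment. In particular the material need not be in equilibrium. The diagram is needed only to accuracy $N^{-1-\ee}$, where $N$ is the volume of the sample.
(ii) For equilibrium states of repulsive pair potentials the same holds without noise, at every temperature and in every phase (Theorem \ref{thm:gibbs}).
(iii) In both cases the information is extracted by one vectorization, which does not depend on the model. On natural compact classes of models, its limit varies continuously if and only if the structure does (Theorem \ref{thm:cont}).
(iv) For random finite sets, such as conformations of a protein, the distribution of the noisy diagram determines the distribution of the shape (Theorem \ref{thm:finite}).

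We explain the idea. A diagram is an unlabeled list of numbers, with no record of where each ring lies. However, every birth in $D_1(X)$ is half the length of an edge, and occasionally some points form a cluster with many more such edges than degrees of freedom. The corresponding births satisfy algebraic equations. By rigidity theory, these equations identify the cluster and its shape, so the frequency of each shape can be read from the diagram. Two difficulties remain. At finite accuracy, unrelated edges from all over the sample can satisfy the equations approximately, and we must show that such accidents are rarer than true clusters. Moreover, only very special shapes can be seen, and only when certain balls around them are empty, whereas we want the whole law. For noisy data we resolve the second difficulty by an induction on the Taylor coefficients of all correlation functions simultaneously. For Gibbs states we use long thin clusters as test particles.

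Several earlier works concern the information in a diagram. Smith and Kurlin \cite{SK24} construct large families of point sets with the same $D_1$, and \cite{VFKS20} gives families of distributions with the same limiting Betti numbers. Injectivity is known when one computes many diagrams, indexed by directions \cite{TMB14} or by labeled subsets \cite{SWB22}. The closest work is that of Beers, Harrington, Leygonie, Lim and Theran \cite{BHLLT24}, to whom the link between diagrams and rigidity theory is due. They show that a generic finite set is determined by its Vietoris--Rips diagrams of all degrees if an associated graph is globally rigid, and they give a criterion for local identifiability in the ball model. Our results impose no rigidity condition on the data and use a single degree. We rely on the unlabeled rigidity theorem of \cite{GTT19}, in the stronger form of \cite{GGJ22}. Our clusters extend the configuration of two linked circular arcs found in \cite{CEGHSS94,EP24}. For stationary processes, Hiraoka, Shirai and Trinh \cite{HST18} prove that the normalized diagram converges to a deterministic measure. Phase transitions have been detected from diagrams numerically \cite{TCH21} and under hypotheses on the diagrams themselves \cite{GPR26}, while \cite{Lo26} argues that such detection in spin models mostly reflects the density. The classical uniqueness result for fluids is Henderson's theorem \cite{He74}, which recovers the pair potential from the pair correlation. We know of no earlier result that recovers the law of a general point process from a diagram.

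Section \ref{sec:background} reviews diagrams, point processes and rigidity. Section \ref{sec:main} defines the vectorization and states the theorems, and Section \ref{sec:app} applies them to the problems considered in \cite{KFH16}. The proofs are in the Supplementary material.

\section{Background}\label{sec:background}

Throughout the paper $d\ge3$, and homology has coefficients in a field. A finite configuration is \emph{generic} if its coordinates are algebraically independent over $\mathbb{Q}$. Almost every configuration is generic.

\subsection{Persistence diagram}

For a finite set $X\subset\R^d$, let $D_1(X)$ be the persistence diagram of $\{H_1(X_r)\}_{r\ge0}$. Its off-diagonal points are called \emph{generators}. The coordinates of a generator $x$ are its \emph{birth} and \emph{death}, and their difference is its \emph{persistence} $\pers(x)$. The \emph{bottleneck distance} $d_B$ between two finite diagrams is the least $\eta$ for which their generators can be matched with each other, or with the diagonal, within distance $\eta$ in the maximum norm. Moving each point of $X$ by at most $\eta$ moves $D_1(X)$ by at most $\eta$ \cite{CEH07}.

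The \emph{diametral ball} of a segment is the closed ball having it as a diameter. A pair of points of $X$ is a \emph{Gabriel edge} if its diametral ball contains no other point of $X$. The next lemma is a case of the Morse theory in \cite{BE17}. A short proof is included in Section \ref{app:tools}.

\begin{lem}\label{lem:birth}
Let $X$ be generic. The generators of $D_1(X)$ correspond bijectively to those Gabriel edges whose endpoints are joined by a path of strictly shorter segments between points of $X$. The birth of a generator is half the length of its edge, and its death is the circumradius of three points of $X$.
\end{lem}

\subsection{Point processes}

We model a material by a point process $\Xi$ on $\R^d$; see \cite{DV08}. All point processes are stationary and may have multiple points. We write $\Xi(A)$ for the number of points in $A$, and $\Xi^{(n)}$ for the ordered $n$-tuples drawn from $\Xi$ without replacement. The $n$-th factorial moment measure is $\alpha_n(A)=\E\,\#(\Xi^{(n)}\cap A)$. We call $\Xi$ \emph{regular} if every $\alpha_n$ has a bounded density $\rho_n$, the $n$-point \emph{correlation function}. Almost surely, all finite subsets of a regular process are generic.

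We say that $\Xi$ has an \emph{exponential moment} if $\E e^{t\Xi(B)}<\infty$ for some $t>0$, where $B$ is the open unit ball. By H\"older's inequality the same then holds for any bounded set, with a smaller $t$. The condition holds if the points keep a fixed minimal distance. It also holds under Ruelle's bound $\rho_n\le C^n$, and hence for the tempered equilibrium states of the Lennard-Jones potential \cite{Ru70}. For $\kappa>0$, the \emph{noisy process} $\Xi^\kappa$ is obtained by adding independent $N(0,\kappa^2I)$ vectors to the points. We use the same notation for finite sets.

Two processes $\Xi,\Xi'$ are \emph{congruent} if $\Xi'$ has the law of $g\Xi$ for some $g\in O(d)$. Let $\overline\Xi=g\Xi$ with $g$ uniform in $O(d)$ and independent of $\Xi$. This process is \emph{isotropic}, that is, its law is $O(d)$-invariant. By uniqueness of the ergodic decomposition, two ergodic processes are congruent if and only if $\overline\Xi$ and $\overline{\Xi'}$ have the same law.

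A \emph{repulsive potential} is a continuous function $\phi:(0,\infty)\to[0,\infty)$ that vanishes at large distances. It may be unbounded at $0$. Harmonic spheres and the Weeks--Chandler--Andersen potential are examples. Put $\omega(x)=\exp(-\sum_{x'\in\Xi}\phi(|x-x'|))$. The process $\Xi$ is a \emph{Gibbs state} for $\phi$ with activity $\lambda>0$ if it satisfies the Georgii--Nguyen--Zessin equations \cite{NZ79}
\begin{equation}\label{eq:gnz}
\E\sum_{y\in\Xi^{(n)}}f(y,\Xi\setminus y)
=\lambda^n\int e^{-\sum_{u<v}\phi(|y_u-y_v|)}\,\E\Big[f(y,\Xi)\prod_{v=1}^n\omega(y_v)\Big]dy
\end{equation}
for all $n$ and all measurable $f\ge0$. Then $\rho_n\le\lambda^n$, so $\Xi$ is regular and has an exponential moment.

\subsection{Rigidity of graphs}

Graphs are finite and simple, have no isolated vertices, and have numbered edges. We write $H\cong G$ if there is an isomorphism that preserves the numbering. If $G$ has $n$ vertices and $m$ edges, let $\ell_G(y)\in\R^m$ be the vector of half-lengths of the edges in a configuration $y\in(\R^d)^n$. The graph is \emph{globally rigid} if, for generic $y$, every $y'$ with $\ell_G(y')=\ell_G(y)$ is congruent to $y$, that is, the image of $y$ under an isometry. In that case, if $n\ge d+1$, the kernel of the differential of $\ell_G$ at a generic point consists of the infinitesimal isometries and has dimension $\binom{d+1}{2}$ \cite{AR78}.

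The \emph{measurement variety} $\cM_G\subset\mathbb{C}^m$ is the Zariski closure of the set of vectors $\ell_G(y)^2$, where the square is taken coordinatewise. It is irreducible and defined over $\mathbb{Q}$.

\begin{prop}[{\cite[Theorems 2.19 and 3.6]{GGJ22}}]\label{prop:ggj}
Let $G$ be globally rigid with at least $d+2$ vertices, and let $H$ be any graph with the same number of edges. If $\cM_H=\cM_G$, or if $\ell_H(z)=\ell_G(y)$ for a generic $z$ and a generic $y$, then $H\cong G$.
\end{prop}

\section{A complete vectorization of persistence diagrams}\label{sec:main}

Fix $\ee>0$. Let $\Lambda_N$ be the cube of volume $N$ centered at the origin, and put $\eta_N=N^{-1-\ee}$. An \emph{observation} of $\Xi$ is a random finite diagram $D_N$ such that
\[
d_B\big(D_N,\,D_1(\Xi\cap\Lambda_N)\big)\le\eta_N .
\]
The error may depend on the sample in any way. For instance, all coordinates may be rounded to $O(\log N)$ digits before the diagram is computed.

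\subsection{Counting chains in a diagram}

A \emph{chain} is a graph whose vertices form groups $V_1,\dots,V_k$ with $k\ge2$, and whose edges are, for each $i<k$, all but one of the pairs between $V_i$ and $V_{i+1}$. Its \emph{width} is $\min_i|V_i|$. A configuration $y$ of distinct points is \emph{admissible} for a chain $G$ if every edge of $G$ is a Gabriel edge of $y$ whose endpoints are joined by a path of strictly shorter segments between points of $y$. The set $\cA_G$ of admissible configurations is open and invariant under similarities.

Let $U_G(y)$ be the union of the diametral balls of the edges. A tuple $y$ of points of a set $X$ is \emph{clear} in $X$ if $X\setminus y$ does not meet $U_G(y)$. By Lemma \ref{lem:birth}, every edge of a clear admissible tuple in a generic set gives a generator.

Let $G$ be a chain with $n$ vertices and $m$ edges, let $Q\subset(0,\infty)^m$ be a closed box, and put
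\[
S=Q\cap\ell_G\big((\R^d)^n\big).
\]
For a finite diagram $D$, let $T_N^{G,Q}(D)$ be the number of ordered $m$-tuples of distinct generators of persistence greater than $2\eta_N$ whose vector of births is within $\eta_N$ of $S$ in the maximum norm. The quantity we want it to estimate is the number of clear copies of $G$ per unit volume,
\[
\theta^{G,Q}(\Xi)=\E\,\#\{y\in\Xi^{(n)}\mid y_1\in[0,1]^d,\ \ell_G(y)\in Q,\ y\text{ is clear in }\Xi\}.
\]

Section \ref{app:probe} specifies a countable family $(G_j,Q_j)_{j\ge1}$ of such pairs, called \emph{probes}, which depends only on $d$ and $\ee$. It consists of wide chains and suitably small boxes. We define vectors in $\ell^2$ by
\[
\Phi_N(D)=\Big(2^{-j}\arctan\frac{T_N^{G_j,Q_j}(D)}{N}\Big)_{j\ge1},\qquad
\Phi(\Xi)=\Big(2^{-j}\arctan\theta^{G_j,Q_j}(\Xi)\Big)_{j\ge1}.
\]
An orthogonal transformation does not change the number of copies per unit volume, so $\Phi(g\Xi)=\Phi(\overline\Xi)=\Phi(\Xi)$.

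\begin{prop}\label{prop:lln}
If $D_N$ are observations of a regular ergodic process $\Xi$, then $\Phi_N(D_N)\to\Phi(\Xi)$ in probability as $N\to\infty$.
\end{prop}

\subsection{Completeness}

The following is our main result.

\begin{thm}\label{thm:noise}
Let $\Xi,\Xi'$ be ergodic processes with exponential moments, let $\kappa>0$, and let $D_N,D'_N$ be observations of $\Xi^\kappa,\Xi'^{\kappa}$. Then $\Phi_N(D_N)$ and $\Phi_N(D'_N)$ converge in probability to the deterministic vectors $\Phi(\Xi^\kappa)$ and $\Phi(\Xi'^\kappa)$. These limits are equal if and only if $\Xi$ and $\Xi'$ are congruent.
\end{thm}

Thus the diagram determines the correlations of all orders and at all distances, up to one common orthogonal transformation. The noise may come from measurement, or it may be added on purpose. In equilibrium it can be omitted.

\begin{thm}\label{thm:gibbs}
Let $\Xi,\Xi'$ be ergodic Gibbs states, each for some repulsive potential and some activity, and let $D_N,D'_N$ be observations of them. Then $\Phi_N(D_N)$ and $\Phi_N(D'_N)$ converge in probability to $\Phi(\Xi)$ and $\Phi(\Xi')$. These limits are equal if and only if $\Xi$ and $\Xi'$ are congruent.
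\end{thm}

No uniqueness or mixing assumption is made. If two non-congruent phases coexist at the same potential, temperature and activity, the diagram separates them, even if their densities and energies agree.

\subsection{Continuity}

To use $\Phi$ as an order parameter, we also need to know that it has no jumps of its own.

\begin{thm}\label{thm:cont}
Let $\mathcal C$ be one of the following classes of processes.
\begin{enumerate}
\item[(a)] The processes $\Xi^\kappa$ with $\E e^{t\Xi(B)}\le C$, for fixed $\kappa,t,C>0$.
\item[(b)] The Gibbs states for the potentials $\beta\phi$ and activities $\lambda$, where $\phi$ is a fixed repulsive potential and $(\beta,\lambda)$ ranges over a compact subset of $(0,\infty)^2$.
\end{enumerate}
For $\Xi,\Xi_1,\Xi_2,\ldots\in\mathcal C$, we have $\Phi(\Xi_j)\to\Phi(\Xi)$ if and only if $\overline{\Xi_j}\to\overline\Xi$ in distribution.
\end{thm}

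This yields a consistent estimator. Given observations $D_N$ of an ergodic $\Xi\in\mathcal C$, choose an isotropic member of $\mathcal C$ whose vector is nearest to $\Phi_N(D_N)$, up to an error $1/N$. Its law converges in probability to the law of $\overline\Xi$.

\subsection{Finite point sets}

The \emph{shape} of a finite set is its class modulo isometries of $\R^d$.

\begin{thm}\label{thm:finite}
Let $X,X'$ be random finite subsets of $\R^d$ whose cardinalities are bounded and at least $\binom{d+3}{2}$, and let $\kappa>0$. Then $D_1(X^\kappa)$ and $D_1(X'^\kappa)$ have the same distribution if and only if the shapes of $X$ and $X'$ have the same distribution.
\end{thm}

In $\R^3$ this applies to all sets of at least $15$ points, generic or not. Some lower bound is needed, because $D_1$ has no generators for a set of two points.

\section{Applications}\label{sec:app}

\subsection{Comparison to the PWGK}\label{subsec:pwgk}

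The PWGK represents a diagram by the vector
\[
v(D)=\sum_{x\in D}\arctan\big(C\pers(x)^p\big)\,k_\sigma(\cdot,x)
\]
in the reproducing kernel Hilbert space of the Gaussian kernel $k_\sigma$ on $\R^2$, where $C,p,\sigma>0$. Since $v$ is injective \cite{KFH16}, the vector $\Phi_N(D)$ is a function of $v(D)$. By Theorem \ref{thm:noise}, the whole passage from a noisy material to $v(D)$ therefore loses no information about its law, apart from orientation, as $N\to\infty$. However, $v$ is a sum over single generators, whereas $\Phi_N$ uses relations among many generators at a resolution that shrinks with $N$. We do not claim that the limiting measure of \cite{HST18}, or a linear statistic of it, is also complete.

\subsection{Synthesized data}\label{subsec:synth}

Theorem \ref{thm:noise} fails for $\kappa=0$. Let $I=\{0,1,3,4\}+6\Z$ and $I'=\{0,1,2,4\}+6\Z$, and let $u$ be uniform in $[0,6)^d$. The processes
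\[
\Xi=(\Z^{d-1}\times I)+u,\qquad \Xi'=(\Z^{d-1}\times I')+u
\]
are crystals made of the same layers, stacked with the gaps $1,2,1,2$ and $1,1,2,2$.

\begin{prop}\label{prop:example}
These processes are ergodic and not congruent, but $D_1(\Xi\cap\Lambda_N)$ and $D_1(\Xi'\cap\Lambda_N)$ have the same distribution whenever the side of $\Lambda_N$ is a multiple of $6$.
\end{prop}

No test based on the diagram can distinguish these crystals consistently. After noise of any size $\kappa>0$ is added, $\Phi_N$ does.

\subsection{Change point detection}

Suppose, as in the analysis of ${\rm SiO_2}$ in \cite{KFH16}, that we have one observation $D_N^{(i)}$ at each of finitely many temperatures. Suppose that the underlying processes are all as in Theorem \ref{thm:noise}, with a common $\kappa$, or all as in Theorem \ref{thm:gibbs}. Then
\[
\big\|\Phi_N(D_N^{(i)})-\Phi_N(D_N^{(i+1)})\big\|
\]
converges in probability, and the limit is positive exactly when the $i$-th and $(i+1)$-st processes are not congruent. The samples need not be independent, so they may come from a single cooling run.

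Usually the structure also varies within a phase. For a family $\Xi_T$ in one of the classes of Theorem \ref{thm:cont}, the curve $T\mapsto\Phi(\Xi_T)$ is discontinuous exactly where the law of $\overline{\Xi_T}$ is. In the infinite-volume limit, no jump of the structure is missed and no spurious jump is created.

\subsection{Ensembles of proteins}

For protein classification, \cite{KFH16} uses the kernel $K(D,D')=\exp(-\|v(D)-v(D')\|^2/2\tau^2)$ with $\tau>0$. With noise, this kernel is characteristic for the shapes themselves.

\begin{cor}
Let $X,X'$ be as in Theorem \ref{thm:finite}. For any positive $\kappa,C,p,\sigma,\tau$, the kernel means $\E K(\cdot,D_1(X^\kappa))$ and $\E K(\cdot,D_1(X'^\kappa))$ are equal if and only if the shapes of $X$ and $X'$ have the same distribution.
\end{cor}

Indeed, a Gaussian kernel on a separable Hilbert space is characteristic, meaning that the distance between the kernel means of two different Borel probability measures is positive \cite{ZGD24}. Hence the kernel mean determines the law of $v(D)$. Since $v$ is a Borel injection between standard Borel spaces, it determines the law of $D$, and Theorem \ref{thm:finite} applies. For deterministic $X$, the kernel mean is a complete isometry invariant.

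\section{Conclusion}

We have shown that one large $1$-dimensional persistence diagram determines the statistical structure of a noisy material, and of a repulsive Gibbs state without noise. This justifies, in principle, the use of diagrams to detect changes of structure. The results concern identifiability and consistency. The clusters counted by $\Phi_N$ are extremely rare, we give no rate of convergence, and we do not propose $\Phi_N$ for samples of present-day size. We have not treated $d=2$ or other homological degrees, and we do not know whether the accuracy $N^{-1-\ee}$ can be relaxed substantially.

\newpage
\section*{Supplementary Material}

Section \ref{app:tools} contains the geometric lemmas, and Section \ref{app:probe} constructs the probes. Section \ref{app:lln} shows what the probes measure. The remaining sections prove the theorems and Proposition \ref{prop:example}.

\appendix

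\section{Geometric tools}\label{app:tools}

\subsection{Proof of Lemma \ref{lem:birth}}

By the nerve theorem we may use the \v{C}ech filtration, in which a subset of $X$ enters at the radius of its smallest enclosing ball. For a subset with at least two points, this ball is both the smallest enclosing ball and the smallest circumscribed ball of an affinely independent subset $F$ with $|F|\ge2$. The squared circumradius of $F$ is a rational function over $\mathbb Q$ that depends on every point of $F$ and on no other point. By genericity, different sets $F$ have different radii, and no further point lies on the sphere of $F$.

Hence the simplices that enter at a given positive radius are the sets $F\cup J$, where $F$ is fixed and $J$ ranges over the subsets of the set $I$ of points inside the ball. If $I\ne\emptyset$, the relative chain complex is a shift of the augmented chain complex of the simplex $I$, so homology does not change. If $I=\emptyset$, only the simplex $F$ is attached. It creates a class in $H_1$ exactly when it is an edge whose endpoints are already connected, and it can kill a class in $H_1$ only if it is a triangle. \qed

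\subsection{Rigidity of chains}

The first part of the next lemma is a weak form of a known result \cite{CGT21}.

\begin{lem}\label{lem:rigid}
The complete bipartite graph $K_{a,b}$ is globally rigid if $a\ge\binom{d+2}{2}$ and $b\ge d+1$. A chain is globally rigid if $|V_1|\ge\binom{d+2}{2}$ and its width is at least $d+2$.
\end{lem}

\begin{proof}
Let $(p_i,q_j)$ be a generic configuration of $K_{a,b}$, and let $(p'_i,q'_j)$ have the same edge lengths. Alternating sums of squared lengths give
\[
\inn{p_i-p_1}{q_j-q_1}=\inn{p'_i-p'_1}{q'_j-q'_1}.
\]
This matrix has rank $d$, so the vectors $q'_j-q'_1$ span $\R^d$. Solving the equations gives $p'_i=f(p_i)$ for an affine map $f$. For each $j$, the polynomial $|f(x)-q'_j|^2-|x-q_j|^2$ has degree at most $2$ and vanishes at $\binom{d+2}{2}$ generic points. It is therefore zero. So $f$ is an isometry and $f(q_j)=q'_j$.

In a chain, $V_1$ and all but one vertex of $V_2$ span such a complete bipartite graph. The other vertices can be added one at a time, each with at least $d+1$ earlier neighbors. A point is determined by its distances to $d+1$ affinely independent points.
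\end{proof}

\subsection{Admissible configurations}

Let $e_1,\dots,e_d$ be the standard basis and let $a_1,\dots,a_d>0$, with indices taken modulo $d$. A \emph{zigzag} is a sequence of distinct points $x_1,\dots,x_k$, $k\ge2$, of the lattice $a_1\Z\times\dots\times a_d\Z$ such that $x_{i+1}-x_i=\pm a_ie_i$.

\begin{lem}\label{lem:zigzag}
Given a zigzag and integers $n_1,\dots,n_k\ge2$, there are sets $Y_i$ of $n_i$ points, arbitrarily close to $x_i$, with the following property. For any subsets $Y'_i\subset Y_i$ with at least two points each, $\bigcup_iY'_i$ is an admissible configuration of some chain with groups $Y'_1,\dots,Y'_k$.
\end{lem}

\begin{proof}
Put $v_i=e_{i+1}$. Since $d\ge3$, this vector is orthogonal to $x_{i\pm1}-x_i$ and to $v_{i\pm1}$. Choose $w_i$ with $\inn{w_i}{x_{i\pm1}-x_i}=1/2$ for the neighbors $x_{i\pm1}$ that exist. For small $s>0$, let $Y_i$ consist of the points
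\[
\gamma_i(t)=x_i+tv_i+t^2w_i,\qquad t\in\{s,2s,\dots,n_is\}.
\]
Let $p=\gamma_i(t)$ and $p'=\gamma_i(t')$ be different points of $Y_i$, and let $q\in Y_{i\pm1}$. Then
\[
\inn{p'-p}{p'-q}=(t'-t)t'-\tfrac12(t'^2-t^2)+O(s^3)=\tfrac12(t'-t)^2+O(s^3)>0,
\]
so $p'$ lies outside the diametral ball of $pq$. The diametral ball of $x_ix_{i+1}$ contains no other lattice point. Hence, for small $s$, all pairs between consecutive groups are Gabriel edges. This remains true after a small perturbation that makes all lengths distinct, and after passing to subsets.

For each $i$, omit the shortest pair $p_0q_0$ between $Y'_i$ and $Y'_{i+1}$. Any other pair $pq$ between these groups is longer than each segment of the path $p,p_0,q_0,q$. So the configuration is admissible for the resulting chain.
\end{proof}

\section{Probes}\label{app:probe}

Put $\delta=\ee/(2+2\ee)$, so that $(1-\delta)(1+\ee)=1+\ee/2$. The first lemma says that, if the edges of a wide chain are divided into classes, then few rescalings of the classes can be realized by moving the vertices. Logarithms of vectors are taken coordinatewise.

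\begin{lem}\label{lem:partition}
There is an integer $h=h(d,\ee)\ge\binom{d+2}{2}$ with the following property. Let $G$ be a chain of width at least $h$, let $y$ be generic, and let $L\subset\R^m$ be the image of the differential of $\log\ell_G$ at $y$. Divide the edges into $c\ge2$ nonempty classes, and let $A\subset\R^m$ be the space of vectors that are constant on each class. Then
\[
\dim(A\cap L)\le1+\delta(c-1).
\]
\end{lem}

\begin{proof}
The differential maps a velocity field $\dot y$ to the \emph{strains}
$\inn{y_v-y_u}{\dot y_v-\dot y_u}/|y_v-y_u|^2$ of the edges $uv$. Let $W$ be the space of fields whose strain is constant on each class. Infinitesimal isometries have zero strain, so $\dim(A\cap L)\le\dim W-\binom{d+1}{2}$.

Fix an integer $g\ge\binom{d+2}{2}$ with $d^2/(g-d)\le\delta/2$, and take $h>g$. Let $G_0\subset G$ be any copy of $K_{g,g}$ between $V_1$ and $V_2$. List the remaining vertices group by group, after those of $G_0$. Each of them has at least $g-1$ \emph{back edges}, that is, edges to earlier vertices. Call a class \emph{old} at $v$ if it contains an edge between two vertices earlier than $v$.

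Suppose that $\dot y\in W$ vanishes at all vertices earlier than $v$ but not at $v$. Its strain is zero on the old classes. So at most $d-1$ back edges of $v$ are in old classes, since otherwise $\dot y_v$ would be orthogonal to $d$ independent vectors. Also, no class contains $d+1$ back edges of $v$. Indeed, if $s$ were their common strain, the sphere or hyperplane
\[
\{x\mid\inn{y_v-x}{\dot y_v}=s|y_v-x|^2\}
\]
would contain $d+2$ generic points, including $y_v$. Hence the back edges of $v$ meet at least $(g-d)/d$ classes that are not old. These classes are old at every later vertex, and at least one class is old from the start. So there are at most $d(c-1)/(g-d)$ such vertices $v$. Filtering $W$ by vanishing on initial segments of the list, each such vertex contributes at most $d$ to the dimension, and we get
\[
\dim W\le\dim(W|_{G_0})+\frac{d^2(c-1)}{g-d}\le\dim(W|_{G_0})+\frac{\delta}{2}(c-1).
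\]

If $c-1\ge4dg/\delta$, the bound $\dim(W|_{G_0})\le2dg$ finishes the proof. Otherwise $c$ is bounded in terms of $d$ and $\ee$. If $h$ is large enough, the bipartite Ramsey theorem then lets us choose $G_0$ with all its edges in one class. By Lemma \ref{lem:rigid}, a field of constant strain on $G_0$ is a multiple of the dilation field $y$ plus an infinitesimal isometry. Thus $\dim(W|_{G_0})\le\binom{d+1}{2}+1$, and the claim follows.
\end{proof}

For a graph $H$, let $P_H$ be the space of configurations in which a chosen vertex of each component is at the origin. The map $\ell_H$ is proper on $P_H$. In particular, $S=Q\cap\ell_G((\R^d)^n)$ is compact. We call $(G,Q)$ a \emph{probe} if $G$ is a chain of width at least $h$, the closed box $Q\subset(0,\infty)^m$ has rational corners, and the following conditions hold.
\begin{enumerate}
\item[(P1)] Every $y$ with $\ell_G(y)\in S$ is admissible.
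\item[(P2)] If $H\not\cong G$ is connected and has $m$ edges, then $\{z\in P_H\mid\ell_H(z)\in S\}$ has measure zero.
\item[(P3)] If $H$ has $m$ edges and $c\ge2$ components, then, as $\eta\to0$,
\[
\vol\{z\in P_H\mid\dist(\ell_H(z),S)\le\eta\}=O\big(\eta^{(1-\delta)(c-1)}\big).
\]
\end{enumerate}

\begin{lem}\label{lem:probe}
Let $G$ be a chain of width at least $h$, and let $y^0\in\cA_G$ be generic. Then $\ell_G(y^0)$ has a bounded open neighborhood $\Omega$ such that $(G,Q)$ is a probe for every closed rational box $Q\subset\Omega$.
\end{lem}

\begin{proof}
Up to isomorphism there are finitely many graphs $H$ with $m$ edges, so we may shrink $\Omega$ for each of them in turn. By global rigidity and properness, if $\Omega$ is small, then every $y\in\ell_G^{-1}(\Omega)$ is congruent to a configuration in any prescribed neighborhood of $y^0$. This gives (P1).

Let $H\not\cong G$. If $\cM_H\not\subset\cM_G$, the set in (P2) lies in a proper algebraic subset of $P_H$. Otherwise $\cM_H\subsetneq\cM_G$ by Proposition \ref{prop:ggj}. Then some rational polynomial vanishes on $\cM_H$ but not on $\cM_G$. It is nonzero at $\ell_G(y^0)^2$ by genericity, so the set in (P2) is empty for small $\Omega$.

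For (P3), the components of $H$ divide the edge numbers into $c$ classes. Let $A$ and $L$ be as in Lemma \ref{lem:partition} for $y^0$, and let $A'$ be a complement of $A\cap L$ in $A$. Then
\[
A'\cap L=0,\qquad \dim A'\ge(1-\delta)(c-1).
\]
The differential of $\log\ell_G$ has maximal rank at the generic point $y^0$, hence constant rank near it. For small $\Omega$, the set $\log S$ therefore lies in an arbitrarily small piece of a submanifold with tangent space $L$ at $\log\ell_G(y^0)$. Its chords are nearly parallel to $L$, so
\[
|u-u'|\le C\dist(u-u',A')\qquad(u,u'\in\log S).
\]
Consequently, the points of any coset of $A'$ within $O(\eta)$ of $\log S$ form a set of diameter $O(\eta)$, uniformly in the coset.

For $a\in A'$ and $z\in P_H$, let $e^az$ be obtained by dilating each component by the exponential of the corresponding value of $a$. Then $\log\ell_H(e^az)=\log\ell_H(z)+a$. Let $\mathcal B$ be the set in (P3). For $|a|\le1$ and $\eta\le1$, the sets $e^{-a}\mathcal B$ lie in a fixed bounded set $\mathcal K$, and their volumes are comparable to $\vol\mathcal B$. Averaging over $a$ and using Fubini's theorem,
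\[
\vol\mathcal B\le C\int_{\mathcal K}\vol_{A'}\{a\in A'\mid e^az\in\mathcal B\}\,dz=O\big(\eta^{\dim A'}\big).\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:lln} and the density of clear copies}\label{app:lln}

\begin{proof}[Proof of Proposition \ref{prop:lln}]
It suffices to show that $T_N^{G,Q}(D_N)/N\to\theta^{G,Q}(\Xi)$ in $L^1$ for each probe. Write $X=\Xi\cap\Lambda_N$ and $\eta=\eta_N$. We use three counts.
\begin{itemize}
\item $T^+$ counts the $m$-tuples of distinct generators of $D_1(X)$ with birth vector within $2\eta$ of $S$.
\item $T^-$ counts those with birth vector in $S$ and all persistences greater than $4\eta$.
\item $T^0$ counts the tuples $y\in X^{(n)}$ that are clear in $X$ and have $\ell_G(y)\in S$.
\end{itemize}
In an $\eta$-matching, a generator of persistence greater than $2\eta$ is not matched with the diagonal, and persistences change by at most $2\eta$. Hence
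\[
T^-\le T_N^{G,Q}(D_N)\le T^+.
\]
By (P1) and Lemma \ref{lem:birth}, each $y$ counted by $T^0$ gives a tuple of generators counted by $T^+$. Different $y$ give different tuples, since each vertex is the common endpoint of two edges.

\emph{The main term.} Replace $T^0$ by the number of tuples $y\in\Xi^{(n)}$ that are clear in $\Xi$ and have $y_1\in\Lambda_N$ and $\ell_G(y)\in S$. This affects only tuples within bounded distance of $\partial\Lambda_N$, whose expected number is $O(N^{1-1/d})$. The mean ergodic theorem \cite[Section 12.2]{DV08} now gives $T^0/N\to\theta^{G,Q}(\Xi)$ in $L^1$.

\emph{Accidental tuples.} By Lemma \ref{lem:birth}, a tuple counted by $T^+$ comes from $m$ distinct edges in $X$, which form a graph $H$. If $H$ has $c$ components, then by regularity the expected number of such tuples is at most
\[
CN^c\vol\{z\in P_H\mid\dist(\ell_H(z),S)\le2\eta\}.
\]
For $c\ge2$, condition (P3) bounds this by
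\[
CN^{c-(1+\ee)(1-\delta)(c-1)}=CN^{1-(c-1)\ee/2}=o(N).
\]
For $c=1$ and $H\not\cong G$ it is $o(N)$, because the sets are bounded and decrease to a null set by (P2). If $H\cong G$, the tuple comes from some $y\in X^{(n)}$, which is clear because its edges are Gabriel edges. It is counted by $T^0$ unless $0<\dist(\ell_G(y),S)\le2\eta$, and the volume of this last set in $P_G$ tends to zero. Altogether $\E(T^+-T^0)=o(N)$.

\emph{Generators of small persistence.} Suppose that $y$ is counted by $T^0$ but its tuple of generators is not counted by $T^-$. By Lemma \ref{lem:birth}, some triangle in $X$ has circumradius within $4\eta$ of a coordinate of $\ell_G(y)$. By scaling, the triangles with one vertex at the origin and circumradius at most $r$ have measure $Cr^{2d}$, with $C<\infty$. So the expected number of such pairs in which the triangle is disjoint from $y$ is $O(N^2\eta)=o(N)$. If the triangle shares a vertex with $y$, their union has bounded diameter, and exact equality of the circumradius with a half-length is a null condition. The expected number of these pairs is also $o(N)$. Hence $\E\max\{T^0-T^-,0\}=o(N)$, which completes the proof.
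\end{proof}

For a regular process, let $F_G\le\rho_n$ be the density on $(\R^d)^n$ of the measure
\[
A\mapsto\E\,\#\{y\in\Xi^{(n)}\cap A\mid y\text{ is clear in }\Xi\}.
\]
If $\Xi$ is isotropic, we choose $F_G$ invariant under isometries, and then
\[
\theta^{G,Q}(\Xi)=\int_{P_G}\one\{\ell_G(y)\in Q\}F_G(y)\,dy.
\]
From now on, primes denote the quantities associated with $\Xi'$.

\begin{lem}\label{lem:density}
Let $\Xi,\Xi'$ be regular and isotropic, with $\Phi(\Xi)=\Phi(\Xi')$. Then $F_G=F'_G$ almost everywhere on $\cA_G$, for every chain $G$ of width at least $h$.
\end{lem}

\begin{proof}
Take $y^0$ and $\Omega$ as in Lemma \ref{lem:probe}. The images under $\ell_G$ of the measures $F_G\,dy$ and $F'_G\,dy$ on $P_G$ agree on all closed rational boxes in $\Omega$, hence on all Borel subsets of $\Omega$. Almost every configuration is determined up to congruence by its edge lengths. Let $\mathcal K\subset P_G\cap\ell_G^{-1}(\Omega)$ be a compact set of such configurations on which $F_G>F'_G$. The preimage of $\ell_G(\mathcal K)$ in $P_G$ is $O(d)\mathcal K$. On this set $F_G-F'_G$ is positive and has integral zero, so $\mathcal K$ is null. By inner regularity and symmetry, $F_G=F'_G$ almost everywhere on $\ell_G^{-1}(\Omega)$. Countably many of these open sets cover all generic points of $\cA_G$.
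\end{proof}

\section{Proof of Theorem \ref{thm:noise} and its generalization}

The role of the noise is to make the correlation functions analytic. We first prove a statement for all processes with this property.

\begin{thm}\label{thm:analytic}
Let $\Xi,\Xi'$ be regular and isotropic, with real analytic correlation functions. If $\Phi(\Xi)=\Phi(\Xi')$, then $\rho_n=\rho'_n$ for all $n\ge2h$.
\end{thm}

\begin{proof}
Put $u_n=\rho_n-\rho'_n$, and suppose that $u_n\not\equiv0$ for some $n\ge2h$. By analyticity, such a function vanishes to finite order at the origin. Let $j\ge0$ be the least of these orders over \emph{all} $n\ge2h$, and fix an $n$ that attains it. Then
\[
u_n(sy)=s^jq(y)+O(s^{j+1})\qquad(s\to0)
\]
for a nonzero homogeneous polynomial $q$, and every $u_{n+k}$ vanishes to order at least $j$.

By Lemma \ref{lem:zigzag} there is a chain $G$, with two groups of sizes $h$ and $n-h$, for which $\cA_G\ne\emptyset$. For integers $M\ge0$, Bonferroni's inequality states
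\[
\Big|\one\{M=0\}-\sum_{k=0}^j(-1)^k\binom Mk\Big|\le\binom{M}{j+1}.
\]
Apply it to the number $M$ of points of $\Xi\setminus y$ in $U_G(y)$. Summing over tuples $y$ in an arbitrary bounded Borel set and taking expectations, we get for almost every $y$
\[
\Big|F_G(y)-\sum_{k=0}^j\frac{(-1)^k}{k!}\int_{U_G(y)^k}\rho_{n+k}(y,z)\,dz\Big|\le C\big(\vol U_G(y)\big)^{j+1}.
\]
The same holds for $\Xi'$. By Lemma \ref{lem:density},
\begin{equation}\label{eq:taylor}
\Big|u_n(y)+\sum_{k=1}^j\frac{(-1)^k}{k!}\int_{U_G(y)^k}u_{n+k}(y,z)\,dz\Big|\le C'\big(\vol U_G(y)\big)^{j+1}
\end{equation}
for almost every $y\in\cA_G$. Both sides are continuous, so this holds for every $y\in\cA_G$.

Fix $y\in\cA_G$ and apply \eqref{eq:taylor} to $sy\in\cA_G$ as $s\to0$. Since $U_G(sy)=sU_G(y)$, the $k$-th integral is $O(s^{j+dk})$ and the right side is $O(s^{d(j+1)})$. Dividing by $s^j$ gives $q(y)=0$. Thus $q$ vanishes on the nonempty open set $\cA_G$, which is a contradiction.
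\end{proof}

The correlations of low order, which Theorem \ref{thm:analytic} leaves out, carry no further information.

\begin{lem}\label{lem:moment}
Let $\Xi,\Xi'$ have exponential moments. If $\alpha_n=\alpha'_n$ for all $n\ge n_0$, then they have the same law.
\end{lem}

\begin{proof}
Fix a ball $\Lambda$, and weight both laws by
\[
w(\xi)=\xi(\Lambda)(\xi(\Lambda)-1)\cdots(\xi(\Lambda)-n_0+1).
\]
Let $f$ be bounded and supported in $\Lambda$, and put $\xi(f)=\sum_{x\in\xi}f(x)$. Grouping equal indices writes $w(\xi)\xi(f)^k$ as a finite combination of sums over $\xi^{(n)}$ with $n\ge n_0$. So $\xi(f)$ has the same moments under the two weighted measures. It has an exponential moment under each of them, hence the same distribution. Since $f$ is arbitrary, the weighted measures agree on the events determined by $\xi\cap\Lambda$.

Dividing by $w$, the two laws agree on $A\cap\{\xi(\Lambda)\ge n_0\}$ for every such event $A$. Letting $\Lambda$ increase to $\R^d$, they agree on the set $\{\xi(\R^d)\ge n_0\}$. A stationary process is almost surely empty or infinite, so the remaining mass of each law is on the empty configuration.
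\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
The $n$-th correlation function of $\Xi^\kappa$ is $\alpha_n*\varphi$, where $\varphi$ is the density of $N(0,\kappa^2I)$ on $\R^{dn}$. By stationarity and H\"older's inequality, $\alpha_n$ is uniformly bounded on unit cubes. So $\alpha_n*\varphi$ is bounded. The convolution integral converges locally uniformly for complex arguments, so it is also real analytic. The process $\Xi^\kappa$ is a cluster process with one-point clusters, and it is ergodic when $\Xi$ is \cite[Section 12.3]{DV08}. Proposition \ref{prop:lln} gives the convergence, and congruent processes have the same limit.

Conversely, suppose that $\Phi(\Xi^\kappa)=\Phi(\Xi'^\kappa)$. Adding noise commutes in law with orthogonal transformations, so Theorem \ref{thm:analytic} applies to $(\overline\Xi)^\kappa$ and $(\overline{\Xi'})^\kappa$. It gives $\overline\alpha_n*\varphi=\overline\alpha'_n*\varphi$ for $n\ge2h$, where $\overline\alpha_n,\overline\alpha'_n$ belong to $\overline\Xi,\overline{\Xi'}$. These measures are tempered distributions, and the Fourier transform of $\varphi$ has no zeros. Hence $\overline\alpha_n=\overline\alpha'_n$ for $n\ge2h$. By Lemma \ref{lem:moment}, $\overline\Xi$ and $\overline{\Xi'}$ have the same law. Up to this point the converse has not used ergodicity. For ergodic processes, the conclusion means that they are congruent.
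\end{proof}

\section{Proof of Theorem \ref{thm:gibbs}}

Proposition \ref{prop:lln} gives the convergence. The process $\overline\Xi$ is a Gibbs state for the same potential and activity as $\Xi$. So it suffices to show that two isotropic Gibbs states with $\Phi(\Xi)=\Phi(\Xi')$, ergodic or not, have the same law. By \eqref{eq:gnz},
\begin{equation}\label{eq:FG}
F_G(y)=\lambda^ne^{-\sum_{u<v}\phi(|y_u-y_v|)}\,J_G(y),\qquad
J_G(y)=\E\Big[\one\{\Xi(U_G(y))=0\}\prod_v\omega(y_v)\Big].
\end{equation}
Almost surely $\Xi$ misses any fixed point and any fixed sphere. So, for fixed $x$, the function $\omega$ is almost surely continuous at $x$ with $0<\omega(x)\le1$, and $J_G$ is continuous by dominated convergence. Lemma \ref{lem:density} then gives $F_G=F'_G$ everywhere on $\cA_G$, for all chains of width at least $h$.

\emph{Step 1: $J_G=J'_G$ on $\cA_G$.} For a bounded set $\Lambda$, \eqref{eq:gnz} gives
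$n!\,\Prob(\Xi(\Lambda)=n)\le(\lambda\vol\Lambda)^n\,\Prob(\Xi(\Lambda)=0)$. Summing over $n$ yields $\Prob(\Xi(\Lambda)=0)\ge e^{-\lambda\vol\Lambda}$. Since $\phi$ has finite range, $J_G(y)$ lies between a positive constant and $1$ when the points of $y$ stay in a fixed bounded set. The constant does not depend on $G$ or $n$. With $\psi=\phi-\phi'$, we get for all such admissible $y$
\begin{equation}\label{eq:energy}
\Big|n\log(\lambda/\lambda')-\sum_{u<v}\psi(|y_u-y_v|)\Big|\le C.
\end{equation}
Fix $r>0$ and an integer $t\ge1$. Apply Lemma \ref{lem:zigzag} to the zigzag $0,re_1$ with $|Y_1|=|Y_2|=h+t$, and choose subsets $Y'_i\subset Y_i$ of size $h$. Take the alternating sum of the expression in \eqref{eq:energy} over the four configurations $Y_1\cup Y_2$, $Y'_1\cup Y_2$, $Y'_1\cup Y'_2$ and $Y_1\cup Y'_2$. Only the $t^2$ pairs between $Y_1\setminus Y'_1$ and $Y_2\setminus Y'_2$ remain. Shrinking the groups to points gives $t^2|\psi(r)|\le4C$ for every $t$. So $\psi=0$. Letting $n\to\infty$ in \eqref{eq:energy} then gives $\lambda=\lambda'$, and the prefactors in \eqref{eq:FG} cancel.

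\emph{Step 2: removing the multiplicities.} Fix a zigzag $x_1,\dots,x_k$, and let $U$ be the union of the diametral balls of its steps. Shrink the groups of Lemma \ref{lem:zigzag} to the points $x_i$ in the equality $J_G=J'_G$. It follows that
\begin{equation}\label{eq:moments}
\E\Big[\one\{\Xi(U)=0\}\prod_{i=1}^k\omega(x_i)^{n_i}\Big]
\end{equation}
is the same for both states whenever all $n_i\ge h$. Let $\mu$ be the distribution of $(\omega(x_i))_i$ on the event $\{\Xi(U)=0\}$, which is a finite measure on $(0,1]^k$. The measures $(t_1\cdots t_k)^h\mu(dt)$ and $(t_1\cdots t_k)^h\mu'(dt)$ have the same moments, so they are equal by the Weierstrass approximation theorem. Hence $\mu=\mu'$. Therefore \eqref{eq:moments} is the same for both states for \emph{all} $n_i\ge0$.

\emph{Step 3: removing the zigzag.} Let $p_1,\dots,p_n$ have distinct first coordinates. They lie on the graph of a $K$-Lipschitz map from a bounded interval to $\R^{d-1}$, for some $K>0$. We construct a zigzag in $s\Z\times(Ks\Z)^{d-1}$ that follows this graph. In each round of $d$ steps, increase the first coordinate by $s$, and then move each other coordinate by $Ks$ towards the graph, in either direction if it is already on the graph. If the error in each coordinate is at most $Ks$ before a round, it is so after the round. The points visited are distinct, there are $O(1/s)$ steps, and each has length $O(s)$. Thus
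\[
\Prob(\Xi(U)>0)\le\lambda\vol U=O(s^{d-1}),
\]
and likewise for $\Xi'$. For each $p_j$, select a point of the zigzag within $O(s)$ of it. In \eqref{eq:moments}, put $n_i=1$ at the selected points and $n_i=0$ elsewhere, and let $s\to0$. We find that $\E\prod_j\omega(p_j)$ is the same for both states. By \eqref{eq:gnz} and Step 1, $\rho_n=\rho'_n$ almost everywhere for every $n$. Lemma \ref{lem:moment} completes the proof. \qed

\section{Proof of Theorem \ref{thm:cont}}

Both classes are closed under $\Xi\mapsto\overline\Xi$, and in each class every $\rho_n$ is uniformly bounded.

We first check that $\mathcal C$ is compact for convergence in distribution. In case (a), the processes with $\E e^{t\Xi(B)}\le C$ have bounded intensity, so they form a tight set. This set is closed because $\xi(B)$ is lower semicontinuous in $\xi$. For continuous $f\ge0$ of compact support, the Laplace functional of $\Xi^\kappa$ at $f$ equals that of $\Xi$ at the continuous integrable function $-\log(e^{-f}*\varphi)$, where $\varphi$ is now the density of the noise on $\R^d$. Since the intensities are bounded, truncating this function shows that $\Xi\mapsto\Xi^\kappa$ is continuous. In case (b), tightness again follows from the bounded intensity. For bounded continuous $f$ with compact support in $y$, equation \eqref{eq:gnz} passes to the limit. On the left this follows from uniform integrability, and on the right from the joint continuity of $\omega(x)$ in $\beta$ and in the configuration, when the configuration misses $x$. So the class is closed.

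Next, $\theta^{G,Q}$ is the expectation of a count that depends only on the points in a fixed ball and is at most the $n$-th power of their number. The count is locally constant at generic configurations, because $Q$ has rational corners. Its second moment is bounded on $\mathcal C$. Hence $\Phi$ is continuous on $\mathcal C$.

The proofs of Theorems \ref{thm:noise} and \ref{thm:gibbs} show, without using ergodicity, that $\Phi$ is injective on the isotropic laws in $\mathcal C$. These laws form a compact set, so $\Phi$ is a homeomorphism from it onto its image. Since $\Phi(\Xi)=\Phi(\overline\Xi)$, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:finite}}

The distribution of $D_1(X^\kappa)$ depends only on the distribution of the shape of $X$. For the converse, translate the centroid of $X$ to the origin, order its points uniformly at random, and apply a uniform element of $O(d)$. On the event $|X|=n$ this gives a finite measure $\mu_n$ on the space $\{y\in(\R^d)^n\mid\sum_vy_v=0\}$. The measures $\mu_n$ encode the distribution of the shape. The corresponding measure for $X^\kappa$ is the convolution of $\mu_n$ with a nondegenerate Gaussian on this space. It has a real analytic density $p_n$, which determines $\mu_n$ by the Fourier transform. We extend $p_n$ to $(\R^d)^n$ by translation invariance.

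Suppose that the distributions of the shapes differ, and let $n$ be the largest index with $\mu_n\ne\mu'_n$. Then $n-(d+2)\ge\binom{d+2}{2}$. By Lemmas \ref{lem:rigid} and \ref{lem:zigzag}, there is a globally rigid chain $G$ with groups of sizes $n-d-2$ and $d+2$ such that $\cA_G\neq\emptyset$. The analytic function $p_n-p'_n$ does not vanish identically on $\cA_G$. After exchanging $X$ and $X'$ if necessary, we can choose a compact set $\mathcal K\subset\cA_G$ of positive measure that consists of generic configurations and on which $p_n>p'_n$.

Let $\mathcal E$ be the set of diagrams that have $m$ distinct generators with birth vector in $\ell_G(\mathcal K)$. Let $Z$ be a generic set. If $D_1(Z)\in\mathcal E$, then Lemma \ref{lem:birth}, Proposition \ref{prop:ggj} and global rigidity show that $Z$ contains a congruent copy of an element of $\mathcal K$. In particular $|Z|\ge n$. Conversely, if $Z$ has the shape of an element of $\mathcal K$, then $D_1(Z)\in\mathcal E$ by admissibility.

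Now compare $\Prob(D_1(X^\kappa)\in\mathcal E)$ with $\Prob(D_1(X'^\kappa)\in\mathcal E)$. The noisy sets are almost surely generic. Cardinalities below $n$ contribute nothing, and cardinalities above $n$ contribute equally. The difference is therefore the integral of $p_n-p'_n$ over the centered configurations that have the shape of an element of $\mathcal K$. This integral is positive, so the distributions of the diagrams differ. \qed

\section{Proof of Proposition \ref{prop:example}}

Each process is uniformly distributed on one periodic orbit, so it is ergodic. Some points of $\Xi'$ have $2d$ neighbors at distance $1$, while no point of $\Xi$ does. So they are not congruent.

Let $X=I_1\times\dots\times I_d$ with finite sets $I_i\subset\R$, and consider the rectangular grid with vertex set $X$. The function $\dist(x,X)^2=\sum_i\dist(x_i,I_i)^2$ does not increase under projection to the bounding box, and in each cell it decreases along rays from the center. Pushing along these rays, in order of decreasing dimension, retracts $X_r$ by a deformation onto the union of the cells with half-diagonal at most $r$. When filtered by $r^2$, the cellular chain complex of the grid is the tensor product of the complexes of the paths on $I_1,\dots,I_d$. The filtered complex of a path is the direct sum of one vertex and, for each edge $e$, the complex spanned by $e$ and $\partial e$. Hence $D_1(X)$ depends only on the multiset of gaps of each $I_i$.

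Let the window have side $6k$. For either process, the first $d-1$ factors almost surely consist of $6k$ equally spaced points. The gaps of the last factor are $2k$ ones and $2k$ twos, with one gap removed. The removed gap is the one cut by the boundary, and it has length $1$ with probability $1/3$ for both processes. So the diagrams have the same distribution. \qed

\begin{thebibliography}{HNHEMN16}

\bibitem[AR78]{AR78} L. Asimow and B. Roth. The rigidity of graphs. \emph{Trans. Amer. Math. Soc.} 245, 1978.

\bibitem[BE17]{BE17} U. Bauer and H. Edelsbrunner. The Morse theory of \v{C}ech and Delaunay complexes. \emph{Trans. Amer. Math. Soc.} 369, 2017.

\bibitem[BHLLT24]{BHLLT24} D. Beers, H. A. Harrington, J. Leygonie, U. Lim and L. Theran. Fibers of point cloud persistence. arXiv:2411.08201, 2024.

\bibitem[CEGHSS94]{CEGHSS94} B. Chazelle, H. Edelsbrunner, L. Guibas, J. Hershberger, R. Seidel and M. Sharir. Selecting heavily covered points. \emph{SIAM J. Comput.} 23, 1994.

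\bibitem[CEH07]{CEH07} D. Cohen-Steiner, H. Edelsbrunner and J. Harer. Stability of persistence diagrams. \emph{Discrete Comput. Geom.} 37, 2007.

\bibitem[CGT21]{CGT21} R. Connelly, S. J. Gortler and L. Theran. Global rigidity of complete bipartite graphs. Preprint, 2021.

\bibitem[DV08]{DV08} D. J. Daley and D. Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, Vol. II, second edition. Springer, 2008.

\bibitem[EP24]{EP24} H. Edelsbrunner and J. Pach. Maximum Betti numbers of \v{C}ech complexes. \emph{Symposium on Computational Geometry}, 2024. arXiv:2310.14801.

\bibitem[GGJ22]{GGJ22} D. Garamv\"olgyi, S. J. Gortler and T. Jord\'an. Globally rigid graphs are fully reconstructible. \emph{Forum Math. Sigma} 10, 2022. arXiv:2105.04363.

\bibitem[GPR26]{GPR26} M. Gutierrez-del-Pozo, E. Paluzo-Hidalgo and M. Rucco. Persistent entropy as a detector of phase transitions. arXiv:2602.09058, 2026.

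\bibitem[GTT19]{GTT19} S. J. Gortler, L. Theran and D. P. Thurston. Generic unlabeled global rigidity. \emph{Forum Math. Sigma} 7, 2019. arXiv:1806.08688.

\bibitem[He74]{He74} R. L. Henderson. A uniqueness theorem for fluid pair correlation functions. \emph{Phys. Lett. A} 49, 1974.

\bibitem[HNHEMN16]{HNHEMN16} Y. Hiraoka, T. Nakamura, A. Hirata, E. G. Escolar, K. Matsue and Y. Nishiura. Hierarchical structures of amorphous solids characterized by persistent homology. \emph{Proc. Natl. Acad. Sci. USA} 113, 2016.

\bibitem[HST18]{HST18} Y. Hiraoka, T. Shirai and K. D. Trinh. Limit theorems for persistence diagrams. \emph{Ann. Appl. Probab.} 28, 2018.

\bibitem[KFH16]{KFH16} G. Kusano, K. Fukumizu and Y. Hiraoka. Persistence weighted Gaussian kernel for topological data analysis. arXiv:1601.01741, 2016.

\bibitem[Lo26]{Lo26} M. Loftus. How much of persistent homology is topology? A quantitative decomposition for spin model phase transitions. arXiv:2603.29072, 2026.

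\bibitem[NZ79]{NZ79} X. X. Nguyen and H. Zessin. Integral and differential characterizations of the Gibbs process. \emph{Math. Nachr.} 88, 1979.

\bibitem[Ru70]{Ru70} D. Ruelle. Superstable interactions in classical statistical mechanics. \emph{Comm. Math. Phys.} 18, 1970.

\bibitem[SK24]{SK24} P. Smith and V. Kurlin. Generic families of finite metric spaces with identical or trivial 1-dimensional persistence. \emph{J. Appl. Comput. Topol.} 8, 2024.

\bibitem[SWB22]{SWB22} E. Solomon, A. Wagner and P. Bendich. From geometry to topology: inverse theorems for distributed persistence. \emph{Symposium on Computational Geometry}, 2022. arXiv:2101.12288.

\bibitem[TCH21]{TCH21} Q. H. Tran, M. Chen and Y. Hasegawa. Topological persistence machine of phase transitions. \emph{Phys. Rev. E} 103, 2021. arXiv:2004.03169.

\bibitem[TMB14]{TMB14} K. Turner, S. Mukherjee and D. M. Boyer. Persistent homology transform for modeling shapes and surfaces. \emph{Inf. Inference} 3, 2014.

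\bibitem[VFKS20]{VFKS20} S. Vishwanath, K. Fukumizu, S. Kuriki and B. Sriperumbudur. On the limits of topological data analysis for statistical inference. Preprint, 2020.

\bibitem[ZGD24]{ZGD24} J. Ziegel, D. Ginsbourger and L. D\"umbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. \emph{Bernoulli} 30, 2024.

\end{thebibliography}
\end{document}
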